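\documentclass[11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\onem}{\bm{E}}
\newcommand{\onev}{\bm{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}{\bar p}
\newcommand{\qsb}{\bar q^{\,*}}
\newcommand{\qmax}{q_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{On exact recovery in weakly assortative block models:\\ a short primal proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

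\begin{document}
\maketitle

\begin{abstract}
A stochastic block model is weakly assortative if each community is more densely connected to itself than to any other community. Amini and Levina showed, by constructing a primal-dual witness, that their semidefinite relaxation SDP-1 exactly recovers the communities of a balanced model of this kind under a separation condition. We give a short proof of their theorem, with the same constants and a smaller failure probability. It rests on an identity: for every feasible matrix, the centered trace of each diagonal block equals the normalized mass that its rows place outside the block. The identity yields one inequality that gives optimality and uniqueness together, and two standard concentration bounds finish the proof.
\end{abstract}

\section{Introduction}

The stochastic block model (SBM)~\cite{HLL} is the standard setting in which methods of community detection are analyzed. Maximizing its likelihood requires a search over partitions of the nodes, and semidefinite programming (SDP) replaces this search by a convex problem. A basic question is when the convex problem has the true partition as its only solution.

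Most answers assume that every within-community edge probability exceeds every between-community one. The main theorem of Amini and Levina~\cite[Theorem~4.2]{AL} shows that, for a relaxation with row-sum constraints, the comparison can be made one community at a time. Their proof constructs a solution of the dual program, verifies the optimality conditions, and then establishes uniqueness. The later treatments of this setting in~\cite{YSC} and~\cite[Section~4]{LCX} follow the same plan.

In this paper we compare objective values directly. We attach to a feasible matrix one number $\eps_k\ge0$ per community, measuring the mass that leaves that community. The objective lost inside community $k$ is at least $\eps_k$ times its algebraic connectivity. The objective gained between communities is bounded by a linear combination of the same numbers. It then remains to compare the two coefficients of each $\eps_k$.

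Section~\ref{sec:model} recalls the model and the relaxation. Section~\ref{sec:results} states the theorem, relates our argument to earlier ones and gives the proof, with one variance computation deferred to Appendix~\ref{app:prob}. Section~\ref{sec:discuss} is a brief discussion. Appendix~\ref{app:walks} is optional: it proves a substitute for the bound on adjacency matrices that both~\cite{AL} and we quote from the literature.

\medskip
\textbf{Notation.} We write $\ip{M,N}=\sum_{ij}M_{ij}N_{ij}$, and $\|M\|$ for the operator norm. The relation $M\succeq0$ means that $M$ is symmetric positive semidefinite, while $M\ge0$ is entrywise. The all-ones vector and matrix are $\onev_m$ and $\onem_m$, and $e_u$ is a standard basis vector. The principal submatrix of $M$ on an index set $S$ is $M_S$.

\section{The block model and its relaxation}\label{sec:model}

Let $n=mK$ nodes be divided into $K\ge2$ communities $S_1,\dots,S_K$ of size $m$. In the \emph{balanced block model}, the adjacency matrix $A$ is symmetric and its entries $A_{ij}$, $i<j$, are independent Bernoulli variables. Their mean is $p_k$ inside $S_k$, and $q_{k\ell}=q_{\ell k}$ between $S_k$ and $S_\ell$. Put
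\[
 q^*_k:=\max_{\ell\ne k}q_{k\ell},\qquad \qmax:=\max_k q^*_k,\qquad
 \pb_k:=mp_k,\qquad \qsb_k:=mq^*_k .
\]

\begin{defn}[Weak assortativity~\cite{AL}]
We call the model weakly assortative when $p_k>q_k^*$ for every $k$.
\end{defn}

The true cluster matrix $X_0$ equals one on the diagonal blocks $S_k\times S_k$ and zero elsewhere. It is feasible for the relaxation \textbf{SDP-1} of~\cite{AL},
\begin{equation}\label{eq:sdp}
 \max_X\ \ip{A,X}\quad\text{subject to}\quad
 X\onev_n=m\onev_n,\quad \diag(X)=\onev_n,\quad X\succeq0,\quad X\ge0 .
\end{equation}
The diagonal of $A$ only adds a constant to the objective, so we set it to zero.

\section{Strong consistency}\label{sec:results}

The theorem of~\cite{AL} is expressed through the constants of the following known bound, which is quoted there as Proposition~4.1. We need only the case in which the means of the entries are at most $\sigma^2$. That case is~\cite[Theorem~5.2]{LR}, which builds on~\cite{FO}.

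\begin{prop}\label{prop:norm}
There are universal constants $C,C',c,r>0$ with the following property. Let $B\in\{0,1\}^{n\times n}$ be symmetric, with zero diagonal and with independent entries of variance at most $\sigma^2$ above the diagonal. If $n\sigma^2\ge C'\log n$, then $\|B-\ex B\|\le C\sigma\sqrt n$ with probability at least $1-cn^{-r}$.
\end{prop}

Fix any such constants.

\begin{thm}[Consistency of SDP-1]\label{thm:main}
Given $c_1,c_2>0$, set
\[
 C_1:=\max\bigl\{C',\tfrac49(c_1+1)\bigr\},\qquad
 C_2:=\max\bigl\{C+\sqrt{4(c_1+1)},\ 6\sqrt{2(c_2+1)}\bigr\}.
\]
Suppose that a weakly assortative balanced block model satisfies, for every $k$, both $\pb_k\ge C_1\log n$ and
\begin{equation}\label{eq:cond}
 \pb_k-\qsb_k\;>\;C_2\Bigl(\sqrt{\pb_k}+\sqrt{\qsb_k}\Bigr)\sqrt{\log n}\;+\;C\sqrt{n\qmax}.
\end{equation}
Then $X_0$ is the unique solution of SDP-1 with probability at least $1-cn^{-r}-n^{-1-3c_2}$.
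\end{thm}

\begin{rem}
After division by $\log n$, the hypotheses are exactly those of~\cite[Theorem~4.2]{AL}. The bound on the failure probability given there is
\[
 c(Km^{-r}+n^{-r})+n^{-c_1}+2m^{-1}n^{-c_2}.
\]
Ours is smaller, because $n^{-1-3c_2}\le m^{-1}n^{-c_2}$. Thus Theorem~\ref{thm:main} contains their theorem, for all $n$ and $K$.
\end{rem}

\subsection{Comparison with other proofs}

The deterministic part of the proof in~\cite{AL} consists of the optimality conditions, two lemmas for uniqueness, and the construction and verification of three dual variables. Here it is replaced by Lemma~\ref{lem:det}. The probabilistic part in~\cite{AL} consists of two degree estimates, norm bounds for the diagonal blocks and for the off-diagonal part, and a monotonicity lemma with a coupling to remove lower bounds on the $q_{k\ell}$. We keep the off-diagonal norm bound and replace the rest by a single use of Bernstein's inequality, in its matrix rather than its scalar form.

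Dual certificates also underlie the sharp thresholds for a single pair $(p,q)$ in~\cite{HWX,ABKK,GFL}, and the result of Yan, Sarkar and Cheng~\cite{YSC} for weakly assortative models. The latter allows unequal sizes, but it compares the smallest gap with the largest noise level over all communities, so it does not give~\eqref{eq:cond}.

The closest arguments to ours are the primal analyses of Chen and Xu~\cite{CX} and Fei and Chen~\cite{FC} for strongly assortative models, and of Giraud and Verzelen~\cite{GV} for relaxed $K$-means. We take from this line of work the splitting of a matrix along the span of the community indicators and its complement. The sum over $k$ of identity~\eqref{eq:key} is also known; see~\cite{FC,GV} and~\cite[Section~3.2]{GFL}. Ling and Strohmer~\cite{LS} used a dual certificate to obtain a criterion involving algebraic connectivity. It compares the least connected community with the largest total external degree, whereas~\eqref{eq:cond} requires degrees into one community at a time. The combination of degrees in~\eqref{eq:b} also occurs in the certificate of~\cite{YSC}, and Abbe, Bandeira and Hall~\cite{ABH} applied the matrix Bernstein inequality to a Laplacian for $K=2$. Our contribution is to use~\eqref{eq:key} block by block, which lets these ingredients give the full theorem directly.

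\subsection{A sufficient condition for exact recovery}

Let $P:=X_0/m$ be the orthogonal projection that averages over each community, and let $Q:=I_n-P$. For a feasible $X$, define
\[
 G:=QXQ\succeq0,\qquad \eps_k:=\frac1m\sum_{i\in S_k}\sum_{j\notin S_k}X_{ij}\ge0 .
\]
The rows of $X$ indexed by $S_k$ have total mass $m^2$, of which $m\eps_k$ lies outside the diagonal block. Since $\tr X_{S_k}=m$, we obtain the identity
\begin{equation}\label{eq:key}
 \tr G_{S_k}=\tr X_{S_k}-\frac1m\onev_m^TX_{S_k}\onev_m=\eps_k .
\end{equation}

Let $L_k:=\sum_{u<v\in S_k}A_{uv}(e_u-e_v)(e_u-e_v)^T$ be the $m\times m$ Laplacian of the subgraph on $S_k$. Its algebraic connectivity $\lambda_k$ is the minimum of $x^TL_kx$ over unit vectors $x\perp\onev_m$. Let $B$ be $A$ with its diagonal blocks set to zero, and let $\Delta:=B-\ex B$. Finally, write $d_i(S_\ell):=\sum_{j\in S_\ell}A_{ij}$, and for $i\in S_k$ and $\ell\ne k$ put
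\begin{equation}\label{eq:b}
 b_{i\ell}:=2d_i(S_\ell)-\frac1m\sum_{u\in S_k}d_u(S_\ell),
 \qquad b_k:=\max_{i\in S_k,\ \ell\ne k}b_{i\ell}.
\end{equation}

\begin{lem}\label{lem:det}
Every $X$ feasible for SDP-1 satisfies
\begin{equation}\label{eq:gap}
 \ip{A,X_0-X}\;\ge\;\sum_k\bigl(\lambda_k-b_k-\|\Delta\|\bigr)\,\eps_k .
\end{equation}
In particular, $X_0$ is the unique solution if $\lambda_k-b_k>\|\Delta\|$ for every $k$.
\end{lem}

\begin{proof}
The left side is $\sum_k\ip{A_{S_k},\onem_m-X_{S_k}}-\ip{B,X}$. Inside a community, $\diag(X)=\onev_n$ and $L_k\onev_m=0$ give
\[
 \ip{A_{S_k},\onem_m-X_{S_k}}=\ip{L_k,X_{S_k}}=\ip{L_k,G_{S_k}}\ge\lambda_k\eps_k .
\]
The last step holds because $G_{S_k}$ is positive semidefinite, annihilates $\onev_m$, and has trace $\eps_k$.

Between communities, $B=QBQ+PB+BP-PBP$, so the symmetry of $B$ and $X$ gives
\[
 \ip{B,X}=\ip{B,G}+\ip{2BP-PBP,X}.
\]
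Since $\ex B$ is constant on blocks, $Q(\ex B)Q=0$. Hence the first term is $\ip{\Delta,G}\le\|\Delta\|\tr G=\|\Delta\|\sum_k\eps_k$. The matrix $2BP-PBP$ vanishes on the diagonal blocks, and its entry at $(i,j)\in S_k\times S_\ell$, $\ell\neq k$, is $b_{i\ell}/m$. As $X\ge0$, the second term is at most $\sum_kb_k\eps_k$. This proves~\eqref{eq:gap}.

If all the coefficients in~\eqref{eq:gap} are positive, an optimal $X$ has $\eps_k=0$ for all $k$, so it vanishes off the diagonal blocks. The remaining $m$ entries of each row sum to $m$ and satisfy $X_{ij}\le\sqrt{X_{ii}X_{jj}}=1$. Thus $X=X_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $s_k:=\sqrt{\pb_k}+\sqrt{\qsb_k}$ and $t_k:=\frac12C_2s_k\sqrt{\log n}$, so that~\eqref{eq:cond} reads
\begin{equation}\label{eq:cond2}
 \pb_k-\qsb_k>2t_k+C\sqrt{n\qmax}.
\end{equation}
Dropping the last term and dividing by $s_k$ gives
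\begin{equation}\label{eq:large}
 C_2\sqrt{\log n}<\sqrt{\pb_k}\le s_k .
\end{equation}
In particular $n\ge2\pb_k>2C_2^2\log n\ge144\log2>e^4$, so $\log n>4$. The next lemma is an application of Bernstein's inequality, carried out in Appendix~\ref{app:prob}.

\begin{lem}\label{lem:prob}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-n^{-1-3c_2}$ we have $\lambda_k-b_k\ge\pb_k-\qsb_k-t_k$ for every $k$.
\end{lem}

Apply Proposition~\ref{prop:norm} to $B$ with $n\sigma^2=\max\{n\qmax,C'\log n\}$. Since $C\sqrt{C'\log n}\le C_2\sqrt{\pb_k}\le t_k$, with probability at least $1-cn^{-r}$,
\begin{equation}\label{eq:norm}
 \|\Delta\|\le C\sqrt{n\qmax}+t_k\qquad\text{for every }k .
\end{equation}
When both events occur, \eqref{eq:cond2} gives
\[
 \lambda_k-b_k\;\ge\;\pb_k-\qsb_k-t_k\;>\;C\sqrt{n\qmax}+t_k\;\ge\;\|\Delta\|
\]
for every $k$, and Lemma~\ref{lem:det} completes the proof. \qed

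\section{Discussion}\label{sec:discuss}

The proof shows why the row sums matter. If they are replaced by the single constraint $\ip{\onem_n,X}=nm$, as in the relaxation SDP-$2'$ of~\cite{AL}, then~\eqref{eq:key} holds only after summation over $k$. The same argument then requires $\min_k\lambda_k-\max_kb_k>\|\Delta\|$, which is an empirical form of strong assortativity. With the row sums, mass that a community places outside its block must come from that same block, and so each $\lambda_k$ is compared only with its own $b_k$.

\appendix

\section{Proof of Lemma~\ref{lem:prob}}\label{app:prob}

We use the following form of Bernstein's inequality~\cite[Theorem~1.4]{Tropp}.

\begin{prop}[Matrix Bernstein]\label{prop:bern}
Let $Y_1,\dots,Y_N$ be independent symmetric $m\times m$ random matrices with $\ex Y_a=0$, $\|Y_a\|\le R$ and $\|\sum_a\ex Y_a^2\|\le V$. Then for $t>0$,
\[
 \pr\Bigl(\lambda_{\max}\Bigl(\sum_aY_a\Bigr)\ge t\Bigr)\le m\exp\Bigl(-\frac{t^2/2}{V+Rt/3}\Bigr).
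\]
\end{prop}

Fix $i\in S_k$ and $\ell\ne k$. The matrices $F_{uv}:=(e_u-e_v)(e_u-e_v)^T$, for $u<v$ in $S_k$, satisfy $F_{uv}^2=2F_{uv}$ and sum to $mI_m-\onem_m$. Also $b_{i\ell}=\sum_{u\in S_k}w_ud_u(S_\ell)$, where the weights $w_u:=2\cdot1\{u=i\}-1/m$ satisfy $\sum_uw_u=1$ and $\sum_uw_u^2=4-3/m$. Consider
\begin{align*}
 W&:=(\ex L_k-L_k)+(b_{i\ell}-mq_{k\ell})I_m\\
  &\phantom{:}=\sum_{u<v\in S_k}(p_k-A_{uv})F_{uv}
   +\sum_{u\in S_k,\ v\in S_\ell}w_u(A_{uv}-q_{k\ell})I_m .
\end{align*}
A unit vector $x\perp\onev_m$ attaining $\lambda_k$ has $x^TWx=\pb_k-\lambda_k+b_{i\ell}-mq_{k\ell}$. Therefore
\[
 \lambda_k-b_{i\ell}\ge\pb_k-\qsb_k-\lambda_{\max}(W).
\]
The summands of $W$ are independent, centered and of norm at most $2$. The sum of their expected squares has norm at most $2\pb_k+4\qsb_k$, which is at most $2s_k^2$ because $\qsb_k\le\pb_k$. By~\eqref{eq:large}, $t_k\le s_k^2/2$. Proposition~\ref{prop:bern} and $C_2^2\ge72(c_2+1)$ now give
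\[
 \pr\bigl(\lambda_{\max}(W)\ge t_k\bigr)
 \le m\exp\Bigl(-\frac{t_k^2/2}{2s_k^2+s_k^2/3}\Bigr)
 =m\,n^{-3C_2^2/56}\le m\,n^{-3(c_2+1)} .
\]
There are fewer than $nK=n^2/m$ pairs $(i,\ell)$, so a union bound proves the lemma. \qed

\section{An elementary substitute for Proposition~\ref{prop:norm}}\label{app:walks}

We used Proposition~\ref{prop:norm} in order to have the same constants as~\cite{AL}. Its only role was to give~\eqref{eq:norm}. Since $t_k\ge\frac12C_2^2\log n\ge C\log n$ by~\eqref{eq:large}, the cruder bound below serves equally well. With it, Theorem~\ref{thm:main} holds for every $r>0$, with $c=1$, any $C\ge10e^{r/2}$ and any $C'>0$, and Bernstein's inequality is the only quoted result. The proof is the classical count of closed walks~\cite{FK,SS}; sharper bounds are in~\cite{BvH}.

\begin{lem}
If $\log n\ge4$ and $r>0$, then $\|\Delta\|\le10e^{r/2}(\sqrt{n\qmax}+\log n)$ with probability at least $1-n^{-r}$.
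\end{lem}

\begin{proof}
Let $h:=\lceil\log n\rceil$ and let $B'$ be an independent copy of $B$. By Jensen's inequality, $\ex\|\Delta\|^{2h}\le\ex\tr(B-B')^{2h}$. The entries of $B-B'$ are symmetrically distributed on $\{-1,0,1\}$ and are nonzero with probability at most $2\qmax$. So a closed walk of length $2h$ contributes to the expected trace only if it uses every edge an even number of times. If it visits $v+1$ nodes, it contributes at most $(2\qmax)^v$.

Call an edge \emph{open} while it has been used an odd number of times. Then $h$ steps open an edge and $h$ steps close one. Each step is of one of four types:
\begin{enumerate}\itemsep0pt
\item it opens an edge to a new node ($v$ steps);
\item it opens an edge to a node already visited ($h-v$ steps);
\item it closes the only open edge at the current node;
\item it closes one of several open edges at the current node.
\end{enumerate}
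Suppose that the walk stands at $x$, having made $\alpha$ opening steps into $x$ and $\gamma$ closing steps out of $x$. Arrivals at $x$ exceed departures by $\delta$, where $\delta=0$ if $x$ is the starting node and $\delta=1$ otherwise. Hence exactly $2(\alpha-\gamma)-\delta$ edges at $x$ are open. Let $a_x$ count the steps of type~2 into $x$ so far, and $g_x$ the steps of type~4 out of $x$. Then $\alpha=a_x+\delta$ and $\gamma\ge g_x$, so at most $2(a_x-g_x)+1$ edges at $x$ are open. A step of type~4 out of $x$ therefore requires $g_x<a_x$. Thus $g_x\le a_x$ at all times, and there are at most $h-v$ steps of type~4.

A walk is determined by its starting node, its sequence of types, and the endpoints of its steps of types 1, 2 and~4. An endpoint has at most $n$ choices for type~1, and at most $v\le h$ choices for types 2 and~4. Using $h^2\le2\log^2n$, we get
\[
 \ex\|\Delta\|^{2h}\le n\,4^{2h}\sum_{v=0}^h(2n\qmax)^vh^{2(h-v)}
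 \le n\bigl[32(n\qmax+\log^2n)\bigr]^h .
\]
By Markov's inequality, the stated bound fails with probability at most $n(0.32\,e^{-r})^h\le ne^{-(r+1)h}\le n^{-r}$.
\end{proof}

\end{document}
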